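# Offset-free model predictive control: the optimal mismatch margin under soft constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuntz and Rawlings showed that offset-free model predictive control (MPC) with linearly penalized soft constraints is stable under sufficiently small plant-model mismatch, provided the targets are backed off from the constraints. We determine how much mismatch any causal controller can tolerate in this setting, up to constant factors and in the worst case over Lipschitz models. The controller must meet a relaxed form of the usual MPC cost bound: after any disturbance history, once the estimates are exact, the nominal cost is at most $K>1$ times the MPC value function plus a loss $\varepsilon$. For a penalty weight $w\ge1$, a small back-off $b$, and small $\varepsilon$, the optimal margin has order $\sqrt{b^2+\varepsilon}/w$. The constants depend on $K$, the horizon, and bounds on the problem data. A corresponding formula holds for every convex penalty with a concave square root. A two-state example gives the limit. Given a local terminal control law and an estimator with a Lyapunov function, the limit is attained by an MPC with a smoothed penalty and increasing stage weights. This MPC needs no back-off when $\varepsilon>0$. For quadratic penalties without stage weights, the worst-case margin has order $w^{-1/2}$ for convex problems, but can be $1/w$ or smaller for nonconvex ones.

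## 1 Introduction

Offset-free model predictive control (MPC) tracks setpoints with an imperfect model by estimating an integrating disturbance and moving the steady-state targets accordingly. Output constraints are usually softened with a penalty, and the most profitable targets often lie on those constraints. A large penalty makes the regulator react strongly to small predicted violations, including those caused by model error. Constraint enforcement and robustness therefore compete.

Early analyses derived zero offset from an assumption of closed-loop stability (Muske and Badgwell, 2002; Pannocchia and Rawlings, 2003). Kuntz and Rawlings (2024), referred to below as KR, proved stability of a nonlinear design under sufficiently small mismatch. Their design has a linear penalty and strictly positive back-offs. They justify the back-offs by noting that a quadratic terminal cost cannot pay for a linear penalty (KR, Remark 6). They leave the size of the admissible mismatch open.

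Stability under mismatch proportional to the tracking error is also studied by Kuntz and Rawlings (2026), Schimperna et al. (2025), and Liu et al. (2026). Moldenhauer et al. (2026) give explicit, horizon-independent margins for quadratic costs. Köhler (2026) allows quadratically penalized constraints to be active at steady state and proves robust contraction of the value function. These are sufficient conditions for particular controllers.

It has long been known that output constraints can harm robustness. Zafiriou and Chiou (1993) relate the softening weight to stability of linear MPC. Santos et al. (2008) give sufficient conditions for robust stability with exact penalties, and Grimm et al. (2004) construct nonlinear MPC loops with no robustness. We know of no earlier result that bounds the margin of all controllers meeting a soft-constrained cost specification, or that attains such a bound.

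In this paper, we give both for a specification that relaxes the usual MPC cost bound by a factor $K>1$ and an additive loss $\varepsilon$. For a convex penalty $\psi$ with a concave square root and a back-off $b$, let

$$
t:=\sqrt{b^2+\varepsilon},\qquad \mu_*:=\min\left\{1,\ \frac{\psi^{-1}(t^2)}{t}\right\}. \tag{1}
$$

When $t$ and $\mu_*$ are small, there is a model on which a mismatch of $52K\mu_*$ defeats every causal controller that meets the specification. Conversely, a modified MPC meets it and tolerates a constant multiple of $\mu_*$ on every model satisfying Lipschitz versions of the assumptions of KR. For linear penalties, it follows that changing the terminal cost cannot in general replace the back-off, whereas accepting an arbitrarily small transient loss can.

Section 2 states the problem. Section 3 gives the limit, and Section 4 gives the design that attains it. Section 5 considers regulators without stage weights. Section 6 constructs the examples, and Section 7 discusses limitations. Proofs are in the appendices.

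**Notation:** We write $|x|$ for the Euclidean norm, $|x|_Q^2:=x^\top Qx$, and $s_+:=\max\{s,0\}$. A superscript $+$ denotes the next time step. The inverse $\psi^{-1}$ is taken on $[0,\infty)$. Results of KR are numbered as in version 2 of their report.

## 2 Problem statement

An unknown plant is controlled using the model

$$
x^+=f(x,u,d)+w_x,\qquad d^+=d+w_d,\qquad y=h(x,u,d)+v, \tag{2}
$$

with state $x\in\mathbb X$, input $u\in\mathbb U$, and disturbance $d\in\mathbb D$. The noise $\tilde w:=(w_x,w_d,v)$ keeps $(x,d)$ in $\mathbb X\times\mathbb D$ and is set to zero in predictions. The goal is to drive $r=g(u,y)$ to $r_{\rm sp}$. We collect $r_{\rm sp}$ and any auxiliary setpoints in $s_{\rm sp}$, and write $z:=(x,u)$ and $\beta:=(s_{\rm sp},d)$.

### 2.1 Constraints

The input constraint is hard. The soft constraints are

$$
c_i(z,d):=\bar c_i(u,h(x,u,d))\le0,\qquad i=1,\dots,n_c .
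$$

**Assumption 1 (Regularity).** The set $\mathbb X$ is closed, and $\mathbb U,\mathbb D$ are compact. The functions $f,h,g,\bar c$ are Lipschitz on bounded sets, and $f$ takes values in $\mathbb X$.

**Assumption 2 (Penalty).** The function $\psi:\mathbb R\to[0,\infty)$ is convex, zero on $(-\infty,0]$, and positive on $(0,\infty)$. Its square root is concave on $[0,\infty)$.

Under Assumption 2, $\psi^{-1}(t^2)$ is convex in $t$, so $\mu_*$ is nondecreasing in $t$. At $t=0$, we define $\mu_*$ as the limit. The common penalties give the following values.

| $\psi(s)$ for $s\ge0$ | $\psi^{-1}(t^2)/t$ |
|---|---|
| $ws$, as in KR | $t/w$ |
| $ws^p$, $1\le p\le2$ | $(t^{2-p}/w)^{1/p}$ |
| $w_1s+w_2s^2$ | $\min\{t/w_1,\,w_2^{-1/2}\}$, within a factor of 2 |

### 2.2 Offset-free model predictive control

#### 2.2.1 Steady-state targets

We need only the following properties of the solution to the target problem. The back-off $b\ge0$ may be zero.

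**Assumption 3 (Targets).** There are a compact set $\hat{\mathcal B}$ and a Lipschitz map $z_s=(x_s,u_s):\hat{\mathcal B}\to\mathbb X\times\mathbb U$ such that, for every $\beta\in\hat{\mathcal B}$ and every $i$,

$$
x_s=f(z_s,d),\qquad g(u_s,h(z_s,d))=r_{\rm sp},\qquad c_i(z_s,d)\le-b .
$$

#### 2.2.2 Regulator

Let $\delta z=(\delta x,\delta u):=z-z_s(\beta)$. For positive definite $Q$ and $R$, the stage cost is

$$
\ell(z,\beta):=|\delta x|_Q^2+|\delta u|_R^2+\sum_{i}\psi(c_i(z,d)).
$$

**Assumption 4 (Terminal control law).** There are $c_f>0$, a Lipschitz map $P$ from $\hat{\mathcal B}$ to the positive definite matrices, and a $\mathbb U$-valued law $\kappa_f$ with the following property. Let $\tau(x,\beta):=|\delta x|_{P(\beta)}$. If $\tau(x,\beta)^2\le c_f$ and $u=\kappa_f(x,\beta)$, then

$$
\tau(f(x,u,d),\beta)^2\le\tau(x,\beta)^2-|\delta x|_Q^2-|\delta u|_R^2 .
$$

This assumption does not involve the soft constraints. It gives $|\delta z|\le C\tau$ under $\kappa_f$. Hence there are $\lambda_f\in(0,1)$ and $L_c>0$ such that $\tau^+\le\lambda_f\tau$ and $c_i\le L_c\tau-b$ on the terminal set. We take

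$$
V_f(x,\beta):=\tau^2+\frac{n_c}{1-\lambda_f}\,\psi(L_c\tau-b).
$$

Appendix C shows that, on the terminal set and under $\kappa_f$,

$$
V_f^++\ell\le V_f,\qquad V_f^+\le\lambda_fV_f . \tag{3}
$$

With $x_0=x$ and $x_{j+1}=f(x_j,u_j,d)$, the regulator problem is

$$
V_N^0(x,\beta):=\min_{\mathbf u\in\mathbb U^N}\Big\{\sum_{j=0}^{N-1}\ell(x_j,u_j,\beta)+V_f(x_N,\beta)\ :\ \tau(x_N,\beta)^2\le c_f\Big\}. \tag{4}
$$

If $b>0$ and $\psi(s)=ws_+$, adding the terminal constraint $\tau\le b/L_c$ makes $V_f$ quadratic and gives a regulator of the form used in KR. This can only increase $V_N^0$.

#### 2.2.3 State and disturbance estimation

An estimator produces $(\hat x(k),\hat d(k))\in\mathbb X\times\mathbb D$ from a prior guess and the data up to time $k-1$. At time zero it returns the prior. Let $e:=(x-\hat x,d-\hat d)$ and $\hat\beta:=(s_{\rm sp},\hat d)$. We adopt Assumption 6 of KR.

**Assumption 5 (Estimator stability).** There are a function $V_e(x,d,\hat x,\hat d)$ and constants $k_1,\dots,k_4>0$ such that, along all trajectories of (2),

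$$
k_1|e|^2\le V_e\le k_2|e|^2,\qquad V_e^+\le V_e-k_3|e|^2+k_4|\tilde w|^2 .
$$

An MPC applies the first input of a minimizer at $(\hat x,\hat\beta)$. It applies an arbitrary input when its problem is undefined or infeasible.

### 2.3 Mismatch and efficiency

Fix $\rho,\delta_0>0$. Let $q$ be the smallest eigenvalue of $Q$ and $R$, and let

$$
X_\rho:=\{x\in\mathbb X:\ |x|\le\max|x_s|+\sqrt{8\rho/q}+1\}.
$$

**Definition 1 (Mismatch).** A trajectory of (2) has *mismatch* $\mu$ and *drift* $\omega(\cdot)\ge0$ if, at every time,

(a) $(s_{\rm sp},d')\in\hat{\mathcal B}$ for all $d'\in\mathbb D$ with $|d'-d|\le\delta_0$; and

(b) $|\tilde w|+|s_{\rm sp}^+-s_{\rm sp}|\le\mu|z-z_s(\beta)|+\omega$ whenever $x\in X_\rho$.

A plant has mismatch $\mu$ if its trajectories with constant setpoints and plant disturbances have mismatch $\mu$ and zero drift.

**Remark 1.** Definition 1 covers the plants of KR. Let $w_{\rm P}$ be the plant disturbance and $\alpha:=(s_{\rm sp},w_{\rm P})$. After a steady-state correction, their plant follows (2). Their Assumption 8 gives (a). On any compact set of states, their Proposition 6 gives class-$\mathcal K_\infty$ functions $\sigma_w,\sigma_\alpha$ with

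$$
|\tilde w|\le\sigma_w(|w_{\rm P}|)\,|z-z_s(\beta)|+\sigma_\alpha(|\alpha^+-\alpha|),
$$

which gives (b). We require $\bar c$ and $P$ to be Lipschitz, where KR use continuity.

A limit on robustness needs a performance requirement, since a controller could otherwise ignore the soft constraints. By a *controller* we mean any sequence of maps that selects $u(k)\in\mathbb U$ from the prior, the setpoints up to time $k$, and the data up to time $k-1$. It may be discontinuous or adaptive, and it need not use the estimator.

**Definition 2 (Efficiency).** A controller is *$(K,\varepsilon)$-efficient* if the following holds for every closed-loop trajectory of (2) and every time $T$. Suppose $e(T)=0$, $\beta(T)\in\hat{\mathcal B}$, and $V_N^0(x(T),\beta(T))\le\rho$. Suppose also that the noise is zero and the setpoints are constant from $T$ onward. Then

$$
\sum_{k\ge T}\ell(z(k),\beta(T))\le K\,V_N^0(x(T),\beta(T))+\varepsilon .
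$$

In this situation Assumption 5 gives $e(k)=0$ for all $k\ge T$. The usual cost decrease then shows that the MPC (4) is $(1,0)$-efficient.

The *margin* of a controller is the supremum of those $\mu$ for which $r-r_{\rm sp}\to0$ on all closed-loop trajectories with mismatch $\mu$, zero drift, $e(0)=0$, and $V_N^0(x(0),\beta(0))\le\rho$.

The *problem bounds* are the dimensions, $Q$, $R$, $c_f$, $\delta_0$, and $k_1,\dots,k_4$, together with bounds and Lipschitz constants for the sets and functions in Assumptions 1, 3, and 4, including $P^{-1}$. They do not include $\psi$, $b$, or $\varepsilon$.

## 3 A limit for every controller

Our first result bounds the margin of all efficient controllers (see Appendix A.1 for proof).

**Theorem 1 (Limit on the margin).** Let Assumption 2 hold, $K\ge1$, and $N\ge3$. Suppose

$$
0<t^2\le\min\{1/4,\ \rho/12\},\qquad \mu_*\le\frac1{26K}.
$$

Then there are

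(a) a smooth two-state model, linear if $b=0$, that satisfies Assumptions 1 and 3–5 with absolute problem bounds;

(b) a smooth, time-invariant plant with mismatch $52K\mu_*$; and

(c) a constant setpoint and an initial condition with $e(0)=0$ and $V_N^0\le\rho$,

such that every $(K,\varepsilon)$-efficient controller gives $|r(k)-r_{\rm sp}|\ge t$ at every even time $k$.

The model in Theorem 1 depends on the parameters. For a linear penalty without back-off, one model serves for all small $\varepsilon$.

**Corollary 1 (Zero margin).** Let $\psi(s)=ws_+$, $b=0$, $K\ge1$, and $N\ge3$. There is a model with linear dynamics and one quadratic constraint, satisfying Assumptions 1–5, on which every $(K,0)$-efficient controller has margin zero.

**Remark 2.** The terminal cost in (4) removes the obstacle described in Remark 6 of KR, because (3) holds with $b=0$. Nevertheless, that MPC has margin zero on the model of Corollary 1. So does any controller that reproduces its cost bound within the factor $K$.

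## 4 Offset-free MPC with the optimal margin

### 4.1 Regulator design

We make two changes to (4). First, we replace the penalty by its Moreau envelope (Moreau, 1965),

$$
\tilde\psi(s):=\min_{p\in\mathbb R}\ \psi(s-p)+\Lambda^2p^2,\qquad \Lambda:=M/\mu_*, \tag{5}
$$

where $M\ge1$ is a constant. This adds one quadratically priced slack variable to each constraint. For a linear penalty, (5) is a one-sided Huber function, a standard smoothing of exact penalties (Pinar and Zenios, 1994). Let $\tilde\ell$ and $\tilde V_f$ denote $\ell$ and $V_f$ with $\tilde\psi$ in place of $\psi$.

Second, we weight later stages more heavily, following Anderson and Moore (1969). The objective is

$$
\tilde J(x,\mathbf u,\beta):=\sum_{j=0}^{N-1}\gamma^j\tilde\ell(x_j,u_j,\beta)+\gamma^N\gamma_f\tilde V_f(x_N,\beta). \tag{6}
$$

Let $\tilde V(x,\beta)$ be its minimum under the constraints of (4). Given $K\in(1,2]$, set $\gamma_f:=K^{1/3}$ and let $\gamma>1$ be the largest number with

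$$
\gamma^N\le\gamma_f,\qquad(\gamma\gamma_f-1)\lambda_f\le\gamma_f-1 . \tag{7}
$$

Both inequalities are strict at $\gamma=1$, so such a number exists. Neither change affects the feasible set or destroys convexity.

### 4.2 Main result

The design matches Theorem 1 up to a constant factor (see Appendices B.1–B.4 for proof).

**Theorem 2 (Optimal offset-free stability).** Let Assumptions 1–5 hold, $K\in(1,2]$, and $\mu_*>0$. There are $M,C\ge1$, $c_*>0$, and $\lambda\in(0,1)$, depending only on $K$, $N$, $\rho$, and the problem bounds, for which the MPC (5)–(7) has the following properties.

(a) It is $(K,\varepsilon)$-efficient.

(b) Consider a closed-loop trajectory with mismatch $\mu$ and drift $\omega$ such that

$$
V_N^0(\hat x(0),\hat\beta(0))\le\rho,\qquad \max\Big\{\mu,\ |e(0)|,\ \sup_k\omega(k)\Big\}\le c_*\mu_* .
$$

Then the regulator is feasible at all times. With $\delta\hat x:=\hat x-x_s(\hat\beta)$,

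$$
|\delta\hat x(k)|+|e(k)|+|r(k)-r_{\rm sp}(k)|
\le\frac C{\mu_*}\Big[\lambda^k\big(|\delta\hat x(0)|+|e(0)|\big)+\sum_{j=0}^k\lambda^j\omega(k-j)\Big]. \tag{8}
$$

In particular, the offset vanishes whenever the drift does.

**Remark 3.** For the linear penalty, Theorems 1 and 2 show that the worst-case price of tolerating a small mismatch $\mu$ is

$$
b^2+\varepsilon\ \text{ of order }\ (w\mu)^2,
$$

within the range of Theorem 1. One may pay with a permanent back-off of order $w\mu$. Alternatively, one may operate on the constraint and accept an additive loss of order $(w\mu)^2$ over the whole transient.

**Remark 4.** The decay rate in (8) and the terminal region do not depend on $\psi$, $b$, or $\varepsilon$. The choice $b=\varepsilon=0$ is covered exactly when $\psi(s)=O(s^2)$ as $s\downarrow0$.

## 5 Connections to unweighted regulators

The smoothing cannot be omitted. Without it, the weighted regulator is $(K,0)$-efficient by (13) below, so Corollary 1 applies to linear penalties. The next result shows that the stage weights are needed in general, but not for convex problems with quadratic penalties (see Appendices B.5 and A.2 for proofs).

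**Theorem 3 (Unweighted regulators).** Consider (6) with $\gamma=1$ and $\gamma_f\in(1,2]$.

(a) Let Assumptions 1–5 hold and $\tilde\psi(s)=\psi(s)=ws_+^2$, with $w\ge1$. Suppose $\mathbb X$ and $\mathbb U$ are convex, and that $f(\cdot,d)$ is affine and each $c_i(\cdot,d)$ is convex for every $d$. Then the MPC is $(\gamma_f,0)$-efficient. Moreover, Theorem 2(b) holds with $\mu_*=w^{-1/2}$ and constants depending only on $\gamma_f$, $N$, $\rho$, and the problem bounds.

(b) Let Assumption 2 hold, $b=0$, and $N\ge2$. Let $\tilde\psi$ be either $\psi$ or its envelope (5). Suppose $\tilde\psi(s)=\bar ws^2$ for all small $s>0$, with $\bar w\ge9$. Then the margin is at most $1/\bar w$ on a scalar linear model with one nonconvex constraint, which satisfies Assumptions 1 and 3–5 with absolute problem bounds.

**Remark 5.** The order $w^{-1/2}$ in part (a) is optimal, because the model of Theorem 1 is linear when $b=0$. Part (b) applies to the quadratic penalty with $\bar w=w$, and to the smoothed linear penalty with $\bar w=\Lambda^2$. In both cases, omitting the weights can reduce the margin from order $\mu_*$ to at most $\mu_*^2$.

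## 6 Examples

### 6.1 A correction that renews the violation

Let $S:\mathbb R\to[0,1]$ be smooth and even, with $S(0)=0$, $|S'|\le2$, and $S(s)=1$ for $|s|\ge1$. Under the hypotheses of Theorem 1, concavity of $\psi^{-1}$ gives

$$
a:=2\psi^{-1}(13Kt^2)\le26K\mu_*t\le t .
$$

Let $G(u_1):=au_1/(2t)$, and consider the model

$$
x^+=\begin{bmatrix}bS(u_1/t)\\x_1\end{bmatrix},\qquad
y=\begin{bmatrix}x_1\\x_2-G(u_1)\\u_2+d\end{bmatrix},\qquad
r=\begin{bmatrix}u_1\\y_3\end{bmatrix},\qquad \bar c=y_2-b . \tag{9}
$$

Here $\mathbb X=\mathbb R^2$, $\mathbb U=[-1,1]^2$, $\mathbb D=[-1,1]$, $Q=R=I$, and $\hat{\mathcal B}=\{0\}\times\mathbb D$. The measured upstream state $x_1$ reaches the constrained output one step later. The input $u_1$, whose setpoint is zero, can relieve the constraint.

The unique target is $x_s=0$, $u_s=(0,-d)$, where $c=-b$. Assumption 4 holds with $\kappa_f=u_s$, $P=\operatorname{diag}(2,1)$, and $c_f=1$. The estimator

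$$
\hat x^+=(bS(u_1/t),\,y_1),\qquad\hat d^+=\operatorname{proj}_{\mathbb D}(y_3-u_2)
$$

gives $|e^+|^2\le2|\tilde w|^2$, so Assumption 5 holds with $V_e=|e|^2$. All problem bounds are absolute because $a,b\le t$.

The plant is (9) with $d=0$ and a single gain error,

$$
x_1^+=(b+a)S(u_1/t). \tag{10}
$$

Thus $|\tilde w|=aS(u_1/t)\le52K\mu_*|u_1|$. On the model, a correction that removes one violation brings the output back to its bound two steps later. On the plant, the same correction produces a new violation.

### 6.2 A violation that is postponed forever

Consider the scalar model

$$
x^+=u,\qquad r=y=x+d,\qquad\bar c(u,y)=\sigma\chi(y/\sigma,u/\sigma), \tag{11}
$$

with $\sigma\in(0,1]$, $\mathbb X=\mathbb R$, $\mathbb U=[-2,2]$, $\mathbb D=[-1,1]$, $Q=R=1$, and $\hat{\mathcal B}=\{0\}\times\mathbb D$. With $D(Y):=\big||Y|-1\big|$, define

$$
\chi(Y,U):=\min\Big\{1+D(Y),\ \ 4-5D(Y),\ \ 12\big(|U+\operatorname{sgn}Y|-\tfrac18\big)_+\Big\}.
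$$

This function is 12-Lipschitz on each of the half-planes $Y>0$ and $Y<0$, and it equals $5|Y|-1$ for $|Y|\le1/5$. Hence $\bar c$ is 12-Lipschitz.

The target is $x_s=u_s=-d$, where $c=-\sigma$. Assumption 4 holds with $\kappa_f=u_s$ and $P=c_f=1$. The estimator

$$
\hat x^+=u,\qquad \hat d^+=\operatorname{proj}_{\mathbb D}(y-\hat x)
$$

satisfies Assumption 5 with $V_e=3(x-\hat x)^2+(d-\hat d)^2$, $k_3=1$, and $k_4=4$. The plant is

$$
x^+=u,\qquad y=x+\theta u,\qquad\theta:=1/\bar w, \tag{12}
$$

and has mismatch $\theta$.

The output can alternate between the neighborhoods of $\pm\sigma$ without penalty. Leaving this pattern incurs a violation, which is smallest when $|y|=\sigma$. The mismatch keeps the estimated output slightly away from that value, so the regulator always prefers to leave one step later.

## 7 Conclusions

Under the cost specification of Definition 2, the optimal worst-case mismatch margin has order $\psi^{-1}(t^2)/t$, where $t^2=b^2+\varepsilon$, when this quantity and $t$ are small. Smoothing the penalty and weighting the stages attains this order, and removes the back-offs of KR at an arbitrarily small loss.

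These are worst-case results, and a particular model may tolerate much more mismatch. The limit uses the fact that efficiency is required after every disturbance history. It does not apply to a controller that abandons the constraints after repeated upsets. The constants in Theorem 2 depend on the horizon and deteriorate as $K\downarrow1$, and we have not determined their best dependence on either.

## Appendix A: Proofs of the limits

### A.1 Proof of Theorem 1 and Corollary 1

We use Section 6.1. The only properties of $G$ needed are

$$
G(0)=0,\qquad G(2t)\ge a,\qquad G(u_1)<a/2\ \text{ for }|u_1|<t .
$$

**A forced move:** Let $d=0$ and $x=(x_1,b+a)$ with $0\le x_1\le b$. Apply $u=(2t,0)$ once and zero afterward. The predicted states are $(b,x_1)$, $(0,b)$, and then zero, and no constraint is violated. Since $N\ge3$,

$$
V_N^0(x,0)\le\big[b^2+(b+a)^2+4t^2\big]+2b^2+b^2\le12t^2\le\rho .
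$$

An input with $|u_1|<t$ instead gives $c>a/2$. Its stage cost alone exceeds

$$
\psi(a/2)=13Kt^2\ge KV_N^0(x,0)+\varepsilon .
$$

Thus an efficient controller selects $|u_1|\ge t$ at such a state whenever the estimate is exact and no further noise occurs.

**Induction:** Start the plant at $x(0)=(0,b+a)$ with an exact prior. The first input is the same as on the noise-free model, so $|u_1(0)|\ge t$.

Let $T\ge2$ and suppose $|u_1(T-2)|\ge t$. By (10), $x_1(T-1)=b+a$. View the plant trajectory as a trajectory of (2). Form a second closed-loop trajectory of (2) with the same noise up to time $T-2$ and zero noise afterward. The two have identical inputs and outputs up to time $T-1$, so the controller selects the same $u(T)$ on both.

On the second trajectory, $x(T)=(bS(u_1(T-1)/t),\,b+a)$. Also $e(T)=0$, because $\tilde w(T-1)=0$. The forced move gives $|u_1(T)|\ge t$. Since $u_1$ is a component of $r-r_{\rm sp}$, Theorem 1 follows.

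**The corollary:** Let $b=0$ and replace $G$ by $G(u_1):=13Ku_1^2/w$. The model (9) no longer depends on $t$. For every sufficiently small $t>0$, the number $a=26Kt^2/w$ is at most $t$ and the three properties of $G$ hold. A $(K,0)$-efficient controller is $(K,t^2)$-efficient, so its margin is at most $2a/t=52Kt/w$. Let $t\downarrow0$. ∎

### A.2 Proof of Theorem 3(b)

We use Section 6.2. Choose $\sigma$ so small that $\tilde\psi(s)=\bar ws^2$ on $[0,3\sigma/2]$ and $2\sigma^2+\psi(3\sigma/2)\le\rho$. Note that $\chi\le3/2$ everywhere and $\theta\le1/9$.

**The optimal move:** Let $Y_0:=(\hat x+\hat d)/\sigma$. We claim that if $|\hat d|\le\sigma/8$ and $1+\theta\le|Y_0|\le5/4$, then every minimizer starts with

$$
u=-\sigma\operatorname{sgn}Y_0-\hat d .
$$

This move incurs no penalty. Following it by $u_s=-\hat d$ incurs the penalty $\bar w\sigma^2$ once and reaches the target. The objective value is $\sigma^2(Y_0^2+2+\bar w)$.

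Now take any feasible input sequence and extend it by $\kappa_f$. By (3) for $\tilde\psi$, the total stage cost of the extension is at most the objective value. Set $Y_j:=(x_j+\hat d)/\sigma$ and $U_j:=u_j/\sigma$. Then $Y_{j+1}=U_j+\hat d/\sigma$, and the quadratic cost of stage $j$ is $\sigma^2(Y_j^2+Y_{j+1}^2)$.

Let $n$ be the first index with $|U_n+\operatorname{sgn}Y_n|\ge1/4$. By induction, $D(Y_j)\le3/8$ for $j\le n$, and the signs of these $Y_j$ alternate. Finite cost therefore implies $n<\infty$. At that index, $\chi=1+D(Y_n)$. The objective value, divided by $\sigma^2$, is at least

$$
Y_0^2+2\sum_{j=1}^nY_j^2+\bar w(1+D(Y_n))^2 .
$$

If $n=0$, this exceeds $Y_0^2+\bar w+2$, because $D(Y_0)\ge1/\bar w$. If $n\ge1$, write $D:=D(Y_n)$. Then

$$
2Y_n^2+\bar w(1+D)^2\ge2+\bar w+(2\bar w-4)D .
$$

Optimality thus requires $n=1$ and $D=0$, which proves the claim.

**The closed loop:** Start at $x(0)=(1+\theta)\sigma$ and $d=0$ with an exact prior. The zero input sequence shows $V_N^0\le\rho$. The claim gives $x(1)=-\sigma$.

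Suppose $\hat x=x$, $\hat d=\theta x$, and $\sigma\le|x|\le\sigma/(1-\theta)$, as is the case at time 1. Then $|\hat d|\le\sigma/8$ and $1+\theta\le|Y_0|\le5/4$. The claim gives $|x^+|=\sigma+\theta|x|$, and the estimator gives $\hat x^+=x^+$ and $\hat d^+=\theta x^+$. The same conditions therefore hold at the next time. Hence $|r|=|x+\theta x^+|\ge7\sigma/8$ for all $k\ge1$. ∎

## Appendix B: Proofs of offset-free MPC stability

Throughout, $C$ denotes a constant that may change between lines. It depends only on $K$ (or $\gamma_f$), $N$, $\rho$, and the problem bounds. In particular, it does not depend on $\Lambda$.

### B.1 The smoothed penalty

**Lemma 1.** The function $\tilde\psi$ in (5) is convex, nondecreasing, zero on $(-\infty,0]$, and at most $\psi$. Its square root is $\Lambda$-Lipschitz. If $\eta\in(0,1]$ and $M^2\ge1/\eta$, then for all $s$,

$$
\psi(s)\le(1+\eta)\tilde\psi(s)+\frac{2t}{\eta M}\sqrt{\tilde\psi(s)} .
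$$

*Proof.* Infimal convolution preserves convexity, and $\tilde\psi$ inherits monotonicity from $\psi$. Taking $p=0$ gives $0\le\tilde\psi\le\psi$.

Let $p$ be the minimizer at $s$. Using $p+s'-s$ at $s'$ and the triangle inequality in $\mathbb R^2$ gives

$$
\sqrt{\tilde\psi(s')}\le\sqrt{\tilde\psi(s)}+\Lambda|s'-s| .
$$

For the last claim, we may assume $s>0$, so $p\in[0,s]$. Suppose $t>0$ and let $H:=\psi^{-1}(t^2)$. Convexity of $\psi$ gives $\psi(p)\le t^2p/H$ if $p\le H$. Concavity of $\sqrt\psi$ gives $\psi(p)\le t^2p^2/H^2$ if $p\ge H$. Since $t/H\le1/\mu_*$,

$$
\psi(p)\le\frac{tp}{\mu_*}+\frac{p^2}{\mu_*^2}=\frac{t\Lambda p}M+\frac{\Lambda^2p^2}{M^2}.
$$

This holds for every $p\ge0$ and extends to $t=0$ by taking limits. Because $\sqrt\psi$ is subadditive on $[0,\infty)$,

$$
\psi(s)\le(1+\eta)\psi(s-p)+(1+1/\eta)\psi(p).
$$

Combine the last two bounds, using $(1+1/\eta)/M^2\le1+\eta$ and $\Lambda p\le\sqrt{\tilde\psi(s)}$. ∎

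### B.2 The shifted input sequence

This subsection and Lemma 3 apply both to the design (5)–(7) and to that of Theorem 3(a), for which we set $\Lambda:=\sqrt w$. In both designs, $\Lambda\ge1$, $\sqrt{\tilde\psi}$ is $\Lambda$-Lipschitz, (7) holds, and

$$
\tilde V\le\gamma^N\gamma_fV_N^0\le2V_N^0 .
$$

By (3) for $\tilde\psi$ and (7), the terminal law satisfies

$$
\tilde\ell+\gamma\gamma_f\tilde V_f^+\le\big[1+(\gamma\gamma_f-1)\lambda_f\big]\tilde V_f\le\gamma_f\tilde V_f .
$$

Let $\mathbf u$ be optimal at $(x,\beta)$. Define $\bar x:=f(x,u_0,d)$ and $\tilde{\mathbf u}:=(u_1,\dots,u_{N-1},\kappa_f(x_N,\beta))$. This sequence is feasible at $(\bar x,\beta)$, and the terminal inequality gives

$$
\tilde J(\bar x,\tilde{\mathbf u},\beta)\le\gamma^{-1}\big(\tilde V(x,\beta)-\tilde\ell(x,u_0,\beta)\big). \tag{13}
$$

We also have

$$
q|(x,u_0)-z_s(\beta)|^2\le\tilde V(x,\beta)\le C\Lambda^2|\delta x|^2\qquad\text{if }\tilde V(x,\beta)\le8\rho . \tag{14}
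$$

The lower bound comes from the first stage. In the terminal set, repeated use of $\kappa_f$ gives $\tilde V\le\gamma_f\tilde V_f$, and the upper bound follows from $\tilde\psi(s)\le\Lambda^2s_+^2$. Outside that set, $\tilde V\le8\rho\tau^2/c_f$.

The next lemma is the usual warm-start argument (see Allan et al., 2017), with the dependence on $\Lambda$ made explicit.

**Lemma 2.** There is $\pi_0\in(0,1]$, independent of $\psi$, $b$, and $\Lambda$, with the following property. Let $\tilde V(x,\beta)\le8\rho$ and $(x^+,\beta^+)\in\mathbb X\times\hat{\mathcal B}$. Suppose

$$
\pi:=|x^+-\bar x|+|\beta^+-\beta|\le\pi_0 .
$$

Then $\tilde{\mathbf u}$ is feasible at $(x^+,\beta^+)$. When $(\bar x,\beta)$ is replaced by $(x^+,\beta^+)$, the square root of each stage cost along $\tilde{\mathbf u}$ changes by at most $C\Lambda\pi$. The same holds for the terminal cost and for $\tilde J$.

*Proof.* By (14), both predicted trajectories start in a fixed bounded set, so they remain in a fixed bounded set for $N$ steps. By Assumption 1, corresponding states differ by at most $C\pi$.

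The functions $\delta z$, $c_i$, and $\tau$ are Lipschitz there. For $\tau$, this uses the Lipschitz continuity and uniform positive definiteness of $P$. Their values therefore also differ by at most $C\pi$. The perturbed terminal state has $\tau\le\lambda_f\sqrt{c_f}+C\pi$, which gives feasibility for small $\pi_0$.

Each square root in the statement is a Euclidean norm. Its entries are bounded multiples of $|\delta x|_Q$, $|\delta u|_R$, $\tau$, $\sqrt{\tilde\psi(c_i)}$, and $\sqrt{\tilde\psi(L_c\tau-b)}$. Each entry changes by at most $C\Lambda\pi$. ∎

### B.3 Joint regulator-estimator stability

As in Theorem 3 of KR, we add the regulator and estimator Lyapunov functions. Here the estimator term is weighted by a multiple of $\Lambda^2$.

**Lemma 3.** Suppose a function $V_r$ satisfies $\tilde V/2\le V_r\le\tilde V$. Suppose also that, under the conditions of Lemma 2,

$$
V_r(x^+,\beta^+)\le(1-a_0)V_r(x,\beta)+C\Lambda^2\pi^2, \tag{15}
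$$

where $a_0\in(0,1)$ has the same dependencies as $C$. Then Theorem 2(b) holds with $1/\Lambda$ in place of $\mu_*$.

*Proof.* Let $W:=V_r(\hat x,\hat\beta)+A\Lambda^2V_e$. We first choose $A\ge1$ large and then $c_*$ small, both independently of $\Lambda$.

Suppose that, at some time, the regulator is feasible and $W\le4\rho$. Then $\tilde V\le8\rho$ and $|e|^2\le4\rho/(Ak_1)$. For large $A$ we have $|e|\le1$, so $x\in X_\rho$. Let $n:=|\tilde w|+|s_{\rm sp}^+-s_{\rm sp}|$. Definition 1, (14), and Lipschitz continuity of $z_s$ give

$$
n\le\mu\big(|(\hat x,u)-z_s(\hat\beta)|+C|e|\big)+\omega\le C\mu\sqrt W+\omega . \tag{16}
$$

Assumption 5 gives $|e^+|\le C(|e|+n)$. By (2),

$$
\pi:=|\hat x^+-f(\hat x,u,\hat d)|+|\hat\beta^+-\hat\beta|\le C(|e|+|e^+|+n)\le C(|e|+n).
$$

The constants so far do not depend on $A$. Taking $A$ large and $c_*$ small therefore ensures $|e^+|\le\delta_0$ and $\pi\le\pi_0$. Definition 1(a) gives $\hat\beta^+\in\hat{\mathcal B}$. Hence the next problem is feasible and (15) applies:

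$$
W^+\le(1-a_0)V_r+C\Lambda^2(|e|^2+n^2)+A\Lambda^2\big(V_e-k_3|e|^2+k_4n^2\big).
$$

Increase $A$ so that $Ak_3\ge2C$, and fix it. With $a_1:=\frac12\min\{a_0,k_3/(2k_2)\}$,

$$
W^+\le(1-2a_1)W+C\Lambda^2n^2 .
$$

By (16) and $\mu\Lambda\le c_*$, a small enough $c_*$ gives

$$
W^+\le(1-a_1)W+C\Lambda^2\omega^2 . \tag{17}
$$

Since $\Lambda\omega\le c_*$, a small enough $c_*$ also gives $W^+\le4\rho$. Initially, $W\le2\rho+Ak_2c_*^2\le4\rho$. By induction, feasibility and (17) hold at all times.

Let $\lambda:=\sqrt{1-a_1}$, which is at least $1/\sqrt2$. Iterating (17) and taking square roots gives

$$
\sqrt{W(k)}\le\lambda^k\sqrt{W(0)}+C\Lambda\sum_{j=1}^k\lambda^{j}\omega(k-j).
$$

By (14), $\sqrt{W(0)}\le C\Lambda(|\delta\hat x(0)|+|e(0)|)$ and $|\delta\hat x|+|e|\le C\sqrt W$. Finally,

$$
r=g(u,h(x,u,d)+v),\qquad r_{\rm sp}=g\big(u_s(\hat\beta),h(z_s(\hat\beta),\hat d)\big).
$$

Assumption 1, (14), and (16) give $|r-r_{\rm sp}|\le C(\sqrt W+\omega)$. These bounds prove (8) with $\Lambda$ in place of $1/\mu_*$. ∎

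### B.4 Proof of Theorem 2

**Part (a):** Consider the situation of Definition 2 and shift $T$ to zero. The estimates remain exact. Write $\tilde V_0:=\tilde V(x(0),\beta)\le2\rho$. By (13),

$$
\sum_k\tilde\ell(k)\le\tilde V_0,\qquad\tilde\ell(k)\le\gamma^{-k}\tilde V_0 .
$$

Define $\eta$ by $1+2\eta=K^{1/3}$, and let $M^2\ge1/\eta$. Lemma 1 gives

$$
\sum_k\ell(k)\le(1+\eta)\tilde V_0+\frac{2n_ct}{\eta M}\sum_k\sqrt{\tilde\ell(k)}
\le(1+\eta)\tilde V_0+\frac CM\,t\sqrt{\tilde V_0}.
$$

If no constraint is ever violated, then $\ell=\tilde\ell$ along the trajectory and $\sum_k\ell(k)\le\tilde V_0$.

Otherwise, $c_i>0$ at some time $k$. Since $c_i\le-b$ at the target, $b\le C|\delta z(k)|\le C\sqrt{\tilde V_0}$. Using $t\le b+\sqrt\varepsilon$, we obtain $t\sqrt{\tilde V_0}\le C\tilde V_0+\varepsilon$.

None of these constants depends on $M$. For large enough $M$, both cases give

$$
\sum_k\ell(k)\le(1+2\eta)\tilde V_0+\varepsilon\le K^{1/3}\gamma^N\gamma_fV_N^0+\varepsilon\le KV_N^0+\varepsilon .
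$$

**Part (b):** Lemma 2, (13), and optimality give

$$
\sqrt{\tilde V(x^+,\beta^+)}\le\gamma^{-1/2}\sqrt{\tilde V(x,\beta)}+C\Lambda\pi .
$$

Squaring and using Young's inequality gives (15) with $V_r=\tilde V$ and $1-a_0=\gamma^{-1/2}$. Apply Lemma 3 and substitute $\Lambda=M/\mu_*$. ∎

### B.5 Proof of Theorem 3(a)

Efficiency follows from (13), since $\tilde\ell=\ell$ and $\tilde V\le\gamma_fV_N^0$. It remains to construct $V_r$. The problem is strictly convex in $\mathbf u$, so its minimizer is unique.

Let $L_0,\dots,L_{N-1}$ be the optimal stage costs at $(x,\beta)$, and let $L_N:=\gamma_fV_f(x_N,\beta)$. At $(x^+,\beta^+)$, denote the corresponding terms by $L_j'$ for the candidate $\tilde{\mathbf u}$ and by $L_j^+$ for the minimizer. Let

$$
I:=\sum_jL_j'-\tilde V^+\ge0
$$

be the improvement from reoptimization.

**Cost decrease:** With $\gamma=1$, the first terminal inequality in Appendix B.2 sharpens (13) to

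$$
\tilde J(\bar x,\tilde{\mathbf u},\beta)\le\tilde V-L_0-\nu L_N,\qquad \nu:=\frac{(\gamma_f-1)(1-\lambda_f)}{\gamma_f}>0 .
$$

By Lemma 2 and Young's inequality, for every $\zeta\in(0,1)$,

$$
\tilde V^+\le\tilde V-L_0-\nu L_N-I+\zeta\tilde V+C\zeta^{-1}\Lambda^2\pi^2 . \tag{18}
$$

**Consecutive plans:** The square root of each cost term is a Euclidean norm of nonnegative convex functions of $\mathbf u$, and is therefore convex. The midpoint of the candidate and the new minimizer is feasible. Hence

$$
\tilde V^+\le\sum_j\left(\frac{\sqrt{L_j'}+\sqrt{L_j^+}}2\right)^2
=\tilde V^++\frac I2-\frac14\sum_j\Big(\sqrt{L_j'}-\sqrt{L_j^+}\Big)^2 .
$$

It follows that $L_j'\le2L_j^++4I$. For $j\le N-2$, Lemma 2 then gives

$$
L_{j+1}\le2L_j'+C\Lambda^2\pi^2\le4L_j^++8I+C\Lambda^2\pi^2 . \tag{19}
$$

**Lyapunov function:** Let $\epsilon_j:=8^{-j}/4$ and

$$
V_r:=\tilde V-\sum_{j=0}^{N-2}\epsilon_jL_j,
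$$

so that $3\tilde V/4\le V_r\le\tilde V$. By (19),

$$
-\epsilon_jL_j^+\le-2\epsilon_{j+1}L_{j+1}+2\epsilon_jI+C\Lambda^2\pi^2 .
$$

Add these inequalities to (18). Since $2\sum_j\epsilon_j<1$, the terms in $I$ may be dropped, and

$$
V_r^+-V_r\le-\frac34L_0-\sum_{j=1}^{N-1}\epsilon_jL_j-\nu L_N+\zeta\tilde V+C\zeta^{-1}\Lambda^2\pi^2 .
$$

Take $\zeta:=\frac12\min\{\epsilon_{N-1},\nu\}$. Then (15) holds with $a_0=\zeta$, and Lemma 3 applies with $\Lambda=\sqrt w$. ∎

## Appendix C: Construction of terminal ingredients

We prove (3) for any convex, nondecreasing $\psi$ that vanishes on $(-\infty,0]$. This includes $\tilde\psi$. Since $b\ge0$ and $\tau^+\le\lambda_f\tau$,

$$
\psi(L_c\tau^+-b)\le\psi\big(\lambda_f(L_c\tau-b)\big)\le\lambda_f\psi(L_c\tau-b).
$$

Together with $(\tau^+)^2\le\lambda_f\tau^2$, this gives $V_f^+\le\lambda_fV_f$.

It also shows that the penalty term of $V_f$ decreases by at least $n_c\psi(L_c\tau-b)$, which is at least $\sum_i\psi(c_i)$. By Assumption 4, the quadratic term decreases by at least $|\delta x|_Q^2+|\delta u|_R^2$. Adding the two decreases gives $V_f^++\ell\le V_f$. ∎
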